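# Distributional vs. Quantile Regression: Can Pooling the Cutoffs Close the Gap?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributional regression (DR) fits a separate binary regression at each cutoff, and in the linear location model it is often less precise than quantile regression (QR). We ask whether the estimator or the model is to blame. To this end we compare the asymptotic variance of ordinary QR with the information bound of the DR model, which no regular way of pooling cutoffs can beat. Suppose that the regressors are bounded and that the error distribution has completely monotone Mills ratios, as it does for the logit, probit and complementary log-log links. We prove that the bound, averaged over the distribution of the regressors, is never below the average QR variance. This holds at every quantile level and for every linear combination of quantiles, and we characterize the designs that give equality. For the logit link, pooling removes at most one third of the average gap at any quantile level. Some condition on the errors is needed, as the inequality fails for a symmetric log-concave density.

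KEYWORDS. Quantile regression, distributional regression, information bound, asymptotic relative efficiency, Mills ratio, linear location model.

JEL CLASSIFICATION. C14, C21, C25.

## 1 Introduction

This paper concerns two ways of estimating the conditional distribution of an outcome $Y$ given regressors $X$. Quantile regression (Koenker and Bassett 1978) takes the conditional quantile function (CQF) to be linear in $x$ at each level $p$. Distributional regression (Foresi and Peracchi 1995; Chernozhukov, Fernández-Val and Melly 2013) takes a known transformation of the conditional distribution function (CDF) to be linear in $x$ at each cutoff $y$. Both are correctly specified in the linear location model, provided the DR link is the distribution function of the error.

Koenker, Leorato and Peracchi (2013), henceforth KLP, compare the two approaches in this model. In examples with one regressor they find that neither wins everywhere, but that QR is usually more efficient, and much more so when the regression $R^2$ is high. Leorato and Peracchi (2015) extend the comparison to monotonic estimators and misspecified models.

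These are comparisons between two particular estimators. The usual DR estimator reduces $Y$ to one binary indicator at a time, although the indicators at other cutoffs carry information too. Likelihood methods that treat all cutoffs jointly are now available (Hothorn, Möst and Bühlmann 2018; Spady and Stouli 2020). One might therefore expect the deficit found by KLP to vanish, or change sign, once the cutoffs are pooled efficiently.

We show that it does neither. Take a linear location model with bounded regressors and logistic, Gaussian or extreme-value errors. Then no estimator that is regular in the DR model has a smaller asymptotic variance than ordinary QR, on average over the distribution of $X$. The result allows any number of regressors, any slope and any quantile level, and its local minimax version covers estimators that are not regular. The property of the three distributions that drives it is complete monotonicity of their Mills ratios.

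The inequality is delicate. When the regression index is continuously distributed, the DR bound for each *coefficient* of the CQF is strictly smaller than the variance of QR. The theorem says that these savings are outweighed by errors in directions that are nonlinear in $x$.

We know of no earlier comparison between the DR information bound and QR for conditional quantiles. The closest result is due to Kato and Sasaki (2026), who show that unconditional quantile partial effects are $\sqrt n$-estimable in the QR model but irregular in the DR model. Our targets are $\sqrt n$-estimable in both. Chen, Lin, Wang and Ying (2017) study pooling across levels in the QR model, which we do not need. In form, our theorem resembles that of Chernoff and Savage (1958) on rank tests. Its proof borrows the formula of Aronszajn (1950) for a sum of kernels, and the observation of Zellner (1962) that pooling regressions with identical regressors gains nothing.

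Section 2 sets out the model and the assumptions. Section 3 contains the main result. Section 4 measures the gap, Section 5 shows where the DR model does better, and Section 6 concludes. Proofs are in Appendix A.

## 2 The linear location model

The data are a random sample of size $n$ from

$$Y=Z+U,\qquad Z=\alpha+X^\top\beta, \tag{1}$$

where $U$ is independent of the $k$-vector $X$ and has distribution function $G$ and density $g$. We call $Z$ the index. Let $\boldsymbol X=(1,X^\top)^\top$, $d=k+1$ and $P_X=\mathrm E\,\boldsymbol X\boldsymbol X^\top$. Throughout, $x$ is a point in the support of $X$, and $\boldsymbol x$ and $z$ are the corresponding values of $\boldsymbol X$ and $Z$.

**Assumption A.** *(i) $X$ is bounded and $P_X$ is nonsingular; (ii) $g$ is positive and continuously differentiable on $\mathbb R$, and $J=\mathrm E\,\psi(U)^2<\infty$, where $\psi=-g'/g$.*

Bounded regressors are natural here, because they let the DR slopes vary with the cutoff without destroying the monotonicity of the CDF.

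By a *weight* we mean a finite signed measure on $\mathbb R$ with compact support. Given a nonzero weight $a$, the target of estimation is

$$\tau(x)=\int Q(G(u)\mid x)\,a(du),$$

where $Q$ is the CQF. The point mass $a=\delta_u$ gives the quantile at level $p=G(u)$. Other choices give interquantile ranges and trimmed means.

For a kernel $C$ and weights $\xi,\zeta$, write $C(\xi,\zeta)=\iint C(s,t)\,\xi(ds)\,\zeta(dt)$ and $C[\xi]=C(\xi,\xi)$. The limiting covariance kernel of the sample quantiles of $U$ is

$$K(s,t)=\frac{G(s\wedge t)}{g(s\wedge t)}\cdot\frac{1-G(s\vee t)}{g(s\vee t)}. \tag{2}$$

Our second assumption concerns its two factors, the Mills ratios.

**Assumption M.** *There are positive measures $\mu_1$ and $\mu_2$ on $[0,\infty)$ such that, for all real $u$,*

$$\frac{G(u)}{g(u)}=\int e^{ru}\,\mu_1(dr),\qquad \frac{1-G(u)}{g(u)}=\int e^{-ru}\,\mu_2(dr).$$

By Bernstein's theorem, this says that the upper Mills ratios of $U$ and $-U$ are completely monotone. The assumption is preserved by changes of location, scale and sign. The three standard links satisfy it, as well as Assumption A(ii).

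**1. Logit link.** For the standard logistic distribution, the two ratios are $1+e^u$ and $1+e^{-u}$.

**2. Probit link.** For the standard Gaussian distribution, they are $\int_0^\infty e^{\pm ru-r^2/2}\,dr$. This representation is classical (see Baricz 2008).

**3. Complementary log-log link.** For $G(u)=1-\exp(-e^u)$, they are $\sum_{j\ge0}e^{ju}/(j+1)!$ and $e^{-u}$. A change of sign gives the log-log link.

## 3 Estimating the conditional distribution

### 3.1 DR approach

The DR model consists of all CDFs of the form $G(\boldsymbol x^\top\nu(y))$. Let $\mathscr H$ be the space of infinitely differentiable functions $h:\mathbb R\to\mathbb R^d$ with compact support. For $h\in\mathscr H$ and small $\epsilon$,

$$F_{\epsilon h}(y\mid x)=G\big(y-z+\epsilon\,\boldsymbol x^\top h(y)\big) \tag{3}$$

is a CDF in the DR model, and it reduces to (1) at $\epsilon=0$. Let $\tau_{\epsilon h}(x)$ be the target under (3). At $\epsilon=0$ its derivative is $-\ell_x(h)$ and the Fisher information is $I(h)$, where

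$$\ell_x(h)=\int \boldsymbol x^\top h(z+u)\,a(du),\qquad I(h)=\mathrm E\big[\boldsymbol X^\top h'(Y)-\psi(U)\,\boldsymbol X^\top h(Y)\big]^2 .$$

The information bound for $\tau(x)$ is

$$V^*(x)=\sup_{h\in\mathscr H,\,h\neq0}\frac{\ell_x(h)^2}{I(h)}. \tag{4}$$

An estimator $T_n$ is *regular in the DR model* if, for each $h\in\mathscr H$, the limiting distribution of $\sqrt n\,(T_n-\tau_{h/\sqrt n}(x))$ under $F_{h/\sqrt n}$ exists and does not depend on $h$. By the convolution theorem (van der Vaart 1998, Theorem 8.8), this distribution has variance at least $V^*(x)$.

The bound applies however the estimator pools, weights or smooths across cutoffs. Enlarging the model, for instance by treating $G$ as unknown, can only raise it. It does not apply to estimators that confine $\nu(\cdot)$ to a fixed parametric family, since these assume more than the DR model.

For $a=\delta_u$, the usual cutoff-by-cutoff estimator has asymptotic variance (KLP, Sections 3.1 and 4.3)

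$$V_D(x)=\boldsymbol x^\top W(z+u)^{-1}\boldsymbol x,\qquad W(y)=\mathrm E\big[w(y-Z)\boldsymbol X\boldsymbol X^\top\big],$$

where $w=g^2/[G(1-G)]$. We always have $V^*(x)\le V_D(x)$.

### 3.2 QR approach

The QR estimator of $\tau(x)$ integrates the ordinary Koenker–Bassett estimator of the CQF against $a$. By the weak convergence of the QR process (Angrist, Chernozhukov and Fernández-Val 2006), its asymptotic variance under (1) is

$$V_Q(x)=K[a]\;\boldsymbol x^\top P_X^{-1}\boldsymbol x .$$

A bar will denote an average over the design, as in $\bar V_Q=\mathrm E\,V_Q(X)$. Since $\mathrm E\,\boldsymbol X^\top P_X^{-1}\boldsymbol X=d$, we have $\bar V_Q=d\,K[a]$ for every design and every slope.

### 3.3 Relative efficiency

QR cannot be better at every $x$, because Table 1 of KLP contains points where $V_D(x)<V_Q(x)$. We therefore compare averages, which measure the precision of the estimate at a new draw of the regressors.

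Call the design *stratified* if $Z$ takes finitely many values $z_1,\dots,z_m$ and $\mathbb R^d$ is the direct sum of the spaces spanned by the supports of $\boldsymbol X$ given $Z=z_j$. The regression then splits into $m$ separate regressions, each with a constant index. Examples are the case $\beta=0$ and the single Bernoulli regressor of KLP.

**Theorem 1** *Suppose that model (1) and Assumptions A and M hold. Then, for every nonzero weight $a$,*

$$\bar V^*\ \ge\ \bar V_Q=d\,K[a]. \tag{5}$$

*Equality holds if and only if the design is stratified.*

The idea of the proof is as follows. For $\lambda=(\lambda_1,\lambda_2)\in[0,\infty)^2$, put $\theta=\lambda_1-\lambda_2$ and $\sigma=\lambda_1+\lambda_2$. By (2) and Assumption M, with $\mu=\mu_1\otimes\mu_2$,

$$K=\int\Gamma_\lambda\,\mu(d\lambda),\qquad \Gamma_\lambda(s,t)=e^{\lambda_1(s\wedge t)-\lambda_2(s\vee t)}=e^{\theta(s+t)/2}\,e^{-\sigma|s-t|/2}. \tag{6}$$

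The sampling noise is thus a superposition of exponentially tilted Ornstein–Uhlenbeck processes. Shifting the index multiplies the covariance of each component by a scalar and leaves its shape unchanged.

If only one component were present, we would be in Zellner's situation. Weighted least squares at each cutoff, with weights $e^{\theta Z}$, would be efficient, and its average variance would equal that of QR. But different components call for different weights, and one estimator must serve them all. QR has no such conflict, since at a fixed quantile level the noise has the same variance at every $x$.

Theorem 1 has two immediate implications. First, it holds for all weights $a$, so it ranks whole covariance matrices. For any finite set of levels, the design-averaged asymptotic covariance matrix of a regular DR estimator of the quantiles exceeds that of QR by a positive semidefinite matrix.

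Second, it ranks estimators of the CDF. At $y=z+u$, the derivative of (3) is $g(u)\ell_x(h)$ with $a=\delta_u$. So a regular DR estimator of the CDF, evaluated at the true conditional $p$th quantile, has average asymptotic variance at least $d\,p(1-p)$. This is the value for the indirect QR estimator (KLP, equation 14).

Regularity can be dropped if the risk is maximized over a shrinking neighborhood of (1) in the DR model. Let $F_X$ be the distribution of $X$.

**Theorem 2** *Suppose that the assumptions of Theorem 1 hold, and let $\varepsilon>0$. Then there is a bounded subset $H$ of a finite-dimensional subspace of $\mathscr H$ such that every sequence of estimators $T_n(\cdot)$ of $\tau(\cdot)$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{h\in H}\ n\,\mathrm E_{h/\sqrt n}\int\big[T_n(x)-\tau_{h/\sqrt n}(x)\big]^2\,dF_X(x)\ \ge\ \bar V_Q-\varepsilon .$$

## 4 The size of the gap

In this section the target is a single quantile, so $a=\delta_u$ and $p=G(u)$. For the logit link, most of the deficit of the usual DR estimator belongs to the model.

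**Theorem 3** *Suppose that model (1) and Assumption A hold, with logistic errors. Then, for every $p\in(0,1)$,*

$$\bar V^*-\bar V_Q\ \ge\ \tfrac23\,(\bar V_D-\bar V_Q).$$

*Further, at $p=1/2$, we have $V^*(x)\ge V_Q(x)$ for every $x$.*

The gap can be arbitrarily large, whatever the link.

**Theorem 4** *Suppose that model (1) and Assumption A hold, and that $Z$ has a density bounded by $M$. Then $V^*(x)\ge 1/(2M\sqrt J)$ for every $x$ and $p$.*

If the index has a bounded density and the slope vector is scaled up, this bound grows linearly, while $V_Q$ does not change.

As an illustration, take the design of KLP, with $X$ uniform on $(0,1)$ and logistic errors of unit variance. Then $M=1/|\beta|$ and $J=\pi^2/9$. At $x=p=1/2$ we have $V_Q=12/\pi^2$, so $V^*/V_Q\ge\pi|\beta|/8$. When $R^2=.9$, that is, $\beta=10.392$, KLP report $V_D/V_Q=4.78$. No regular way of pooling cutoffs can bring this ratio below $4.08$.

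## 5 Where the DR model does better

For a square-integrable function $r$, consider the contrast $\int r(x)\tau(x)\,dF_X(x)$, with $F_X$ held fixed. Its information bound in the DR model is

$$V^*_r=\sup_{h\in\mathscr H,\,h\ne0}\frac{[\mathrm E\,r(X)\ell_X(h)]^2}{I(h)}.$$

When $r$ is linear in $\boldsymbol x$, the QR estimator of the contrast has asymptotic variance $K[a]\,\mathrm E\,r(X)^2$. In particular, the components of $P_X^{-1}\boldsymbol x$ give the coefficients of the CQF.

**Theorem 5** *Suppose that model (1) and Assumption A hold. Then $V^*_r\le K[a]\,\mathrm E\,r(X)^2$ for every $r$. The inequality is strict if $a$ is a point mass, $Z$ has no atoms and $\mathrm E\,r(X)^2>0$. Further, $\bar V^*=\sum_iV^*_{r_i}$ for every orthonormal basis $(r_i)$ of $L^2(F_X)$.*

Choose a basis whose first $d$ elements are linear. QR has variance $K[a]$ in each of these directions and zero in all the others. The DR bound is at most $K[a]$ in each of the first $d$ directions, so (5) cannot be proved term by term. Under Assumption M, Theorem 1 says that

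$$\sum_{i>d}V^*_{r_i}\ \ge\ \sum_{i\le d}\big(K[a]-V^*_{r_i}\big).$$

What the DR model saves on the linear part of the CQF, it loses on the nonlinear part.

Without Assumption M, the savings can prevail.

**Theorem 6** *There are a symmetric log-concave error density and a design with two binary regressors, satisfying Assumption A, such that at the median*

$$V^*(x)<V_D(x)=V_Q(x)\quad\text{for every }x.$$

Here the usual DR estimator ties with QR, and the advantage of the DR model comes entirely from pooling. A comparison of the two usual estimators therefore does not settle the comparison between QR and the information bound.

## 6 Conclusions

In the linear location model with bounded regressors and a logit, probit or complementary log-log link, the disadvantage of DR is a property of the model. On average over the design, ordinary QR is at least as precise as every estimator that is regular in the DR model. It is strictly more precise unless the design is stratified. For the logit link, at least two thirds of the gap at each quantile level survives any regular form of pooling.

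These conclusions are first-order and are specific to model (1). Assumption M is sufficient, and Theorem 6 shows that it cannot be replaced by log-concavity of the density, but we do not have a necessary and sufficient condition. Nor do we claim that the constant in Theorem 3 is the best possible.

## A Proofs

### Preliminaries

Assumption A(ii) makes $g'$ integrable, so $g$ vanishes at $\pm\infty$. For a bounded Lipschitz function $f$ and a weight $\xi$, define

$$Sf=f'-\psi f,\qquad \|f\|^2=\mathrm E\,[Sf(U)]^2,\qquad \rho_\xi(t)=\int\frac{1\{t\le v\}-G(v)}{g(v)}\,\xi(dv).$$

Since $g\,Sf=(gf)'$, the variable $Sf(U)$ has mean zero, and

$$\int f\,d\xi=\mathrm E\,Sf(U)\rho_\xi(U),\qquad \mathrm E\,\rho_\xi(U)\rho_\zeta(U)=K(\xi,\zeta). \tag{7}$$

Centered indicators span a dense subspace of the mean-zero functions in $L^2(G)$. Hence

$$\Big(\int f\,d\xi\Big)^2\le K[\xi]\,\|f\|^2,\qquad \|f\|^2=\sup_\xi\Big\{2\int f\,d\xi-K[\xi]\Big\}. \tag{8}$$

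For a bounded Lipschitz $h:\mathbb R\to\mathbb R^d$, put $f_x(t)=\boldsymbol x^\top h(z+t)$. Then $\ell_x(h)=\int f_x\,da$ and $I(h)=\mathrm E\|f_X\|^2$.

Since $K(s,s)=1/w(s)$, the first part of (8) gives $I(h)\ge h(y)^\top W(y)h(y)$ for all $y$. The matrix $W(y)$ is continuous and positive definite. So $I$ is a positive definite form, $\ell_x$ is continuous with respect to it, and $V^*\le V_D$ when $a$ is a point mass.

Finally, every nonzero bounded Lipschitz $h$ satisfies

$$V^*(x)\ \ge\ \ell_x(h)^2/I(h)\ \ge\ 2\ell_x(h)-I(h). \tag{9}$$

To see this, mollify and truncate $h$. This gives $h_n\in\mathscr H$ with $h_n$ and $h_n'$ uniformly bounded, $h_n\to h$ locally uniformly, and $h_n'\to h'$ almost everywhere. The scores are dominated by a multiple of $1+|\psi(U)|$, so $I(h_n)\to I(h)$. Also $\ell_x(h_n)\to\ell_x(h)$.

### Proof of Theorem 1

Let $a_s$ be the weight $a$ shifted to the right by $s$, and let $N_\theta=\mathrm E\,e^{\theta Z}\boldsymbol X\boldsymbol X^\top$. By (6), each $\Gamma_\lambda$ is positive semidefinite, and

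$$\Gamma_\lambda(s+v,t+v)=e^{\theta v}\,\Gamma_\lambda(s,t). \tag{10}$$

*A perturbation.* Fix $x_0$, with index $z_0$, and define

$$h(y)=\int N_\theta^{-1}\boldsymbol x_0\;\Gamma_\lambda(\delta_y,a_{z_0})\,\mu(d\lambda).$$

The function $y\mapsto\Gamma_\lambda(y,s)$ is bounded by $e^{\theta s}$ and has Lipschitz constant at most $\sigma e^{\theta s}$. Since $Z$ is bounded, the norm of $N_\theta^{-1}$ is at most $Ce^{C\sigma}$ for some constant $C$. By Assumption M, $\int e^{c\sigma}d\mu<\infty$ for every $c$. Thus $h$ is bounded and Lipschitz, and Fubini's theorem applies below.

By (10),

$$\ell_{x_0}(h)=b(x_0),\qquad\text{where}\quad b(x)=\int e^{\theta z}\,\boldsymbol x^\top N_\theta^{-1}\boldsymbol x\;\Gamma_\lambda[a]\,\mu(d\lambda).$$

*Its information.* For any $x$, put $c_\theta=e^{\theta z}\boldsymbol x^\top N_\theta^{-1}\boldsymbol x_0$. By (10) again,

$$f_x(t)=\int c_\theta\,\Gamma_\lambda(\delta_t,a_{z_0-z})\,\mu(d\lambda).$$

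Insert this and $K=\int\Gamma_\lambda\,d\mu$ in the second part of (8), and complete the square:

$$\|f_x\|^2=\sup_\xi\int\big\{2c_\theta\Gamma_\lambda(\xi,a_{z_0-z})-\Gamma_\lambda[\xi]\big\}\,d\mu=\int c_\theta^2\,\Gamma_\lambda[a_{z_0-z}]\,d\mu-\Delta(x,x_0),$$

where

$$\Delta(x,x_0)=\inf_\xi\int\Gamma_\lambda[\xi-c_\theta\,a_{z_0-z}]\,d\mu\ \ge\ 0 .$$

Since $\Gamma_\lambda[a_{z_0-z}]=e^{\theta(z_0-z)}\Gamma_\lambda[a]$, we have

$$c_\theta^2\,\Gamma_\lambda[a_{z_0-z}]=e^{\theta z_0}\,\Gamma_\lambda[a]\;\boldsymbol x_0^\top N_\theta^{-1}\big(e^{\theta z}\boldsymbol x\boldsymbol x^\top\big)N_\theta^{-1}\boldsymbol x_0 .$$

Averaging over $x$ turns the middle matrix into $N_\theta$. Therefore $I(h)=b(x_0)-\mathrm E\,\Delta(X,x_0)$, and (9) gives

$$V^*(x_0)\ \ge\ b(x_0)+\mathrm E\,\Delta(X,x_0). \tag{11}$$

*The inequality.* For every $\theta$, we have $\mathrm E\,e^{\theta Z}\boldsymbol X^\top N_\theta^{-1}\boldsymbol X=\operatorname{tr}(N_\theta^{-1}N_\theta)=d$. Hence $\mathrm E\,b(X)=d\int\Gamma_\lambda[a]\,d\mu=d\,K[a]$. Averaging (11) over $x_0$ proves (5).

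*Equality implies stratification.* We first find two nonzero points in the support of $\mu$ with different values $\theta\ne\theta'$. The sum of the Mills ratios is $1/g$, which diverges at $\pm\infty$. So both $\mu_1$ and $\mu_2$ charge $(0,\infty)$. They cannot both be point masses. If they were, $G/(1-G)$ would be exponential and $G$ logistic, and for the logistic distribution each measure has two atoms. Now pair two support points of one measure with a positive support point of the other.

Suppose that equality holds in (5). By (11), $\Delta(x,x_0)=0$ for almost every pair $(x,x_0)$. Fix such a pair. There are weights $\xi_n$ such that $\Gamma_\lambda[\xi_n-c_\theta a_{z_0-z}]\to0$ for $\mu$-almost every $\lambda$.

Choose a smooth $\varphi$ with compact support and $\int\varphi\,da_{z_0-z}=1$. If $\lambda\ne0$, then $e^{-\sigma|t|/2}/\sigma$ is a fundamental solution of the operator $\sigma^2/4-\partial_t^2$. So $\varphi(t)=\Gamma_\lambda(\delta_t,\eta)$ for the weight

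$$\eta(dt)=\sigma^{-1}e^{-\theta t/2}\big(\sigma^2/4-\partial_t^2\big)\big(e^{-\theta t/2}\varphi(t)\big)\,dt .$$

The Cauchy–Schwarz inequality for $\Gamma_\lambda$ then gives $\int\varphi\,d\xi_n\to c_\theta$ for almost every $\lambda\ne0$. The left side does not depend on $\lambda$, and $c_\theta$ is continuous in $\theta$. Hence $c_\theta=c_{\theta'}$ at the two points found above.

This holds for almost every pair, and the vectors $\boldsymbol x_0$ span $\mathbb R^d$. Therefore

$$N_\theta N_{\theta'}^{-1}\boldsymbol X=e^{(\theta-\theta')Z}\boldsymbol X\quad\text{almost surely}.$$

So $\boldsymbol X$ is an eigenvector of a fixed matrix, with an eigenvalue that determines $Z$. There are finitely many eigenvalues, and the eigenspaces are linearly independent. Since $P_X$ is nonsingular, the design is stratified.

*Stratification implies equality.* Let $\Pi_1,\dots,\Pi_m$ be the projections associated with the direct sum. Given $h\in\mathscr H$, put $q(t)=P_X^{1/2}\sum_j\Pi_j^\top h(z_j+t)$. Then $f_x=\boldsymbol x^\top P_X^{-1/2}q$ on the support of $X$, so $I(h)=\sum_{i=1}^d\|q_i\|^2$. By (8) and the Cauchy–Schwarz inequality,

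$$\ell_x(h)^2\le\boldsymbol x^\top P_X^{-1}\boldsymbol x\;K[a]\;I(h).$$

Thus $V^*(x)\le V_Q(x)$ for all $x$, and equality holds in (5). ∎

### Proof of Theorem 2

Let $h_1,h_2,\ldots\in\mathscr H$ be orthonormal for $I$, with dense span. Then $V^*(x)=\sum_j\ell_x(h_j)^2$. By Theorem 1 and monotone convergence, there are $m$ and $\gamma>0$ such that

$$(1+\gamma)^{-1}\,\mathrm E\sum_{j\le m}\ell_X(h_j)^2\ \ge\ \bar V_Q-\varepsilon .$$

Let $\pi$ be a continuously differentiable density on $\mathbb R^m$ with compact support and Fisher information matrix $\gamma I_m$. Let $H$ consist of the functions $h=\sum_{j\le m}t_jh_j$ with $t$ in the support of $\pi$.

Fix $x$, and put $\phi_n(t)=\sqrt n\,\tau_{h/\sqrt n}(x)$ and $c=(\ell_x(h_j))_{j\le m}$. For large $n$, both $\phi_n$ and the density of the data are continuously differentiable in $t$. Uniformly on the support of $\pi$, the gradient $\nabla\phi_n(t)$ tends to $-c$, and the Fisher information $\mathcal I_n(t)$ of the sample tends to $I_m$. For $c\ne0$, the van Trees inequality (Gill and Levit 1995) states that

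$$\int \mathrm E_t\big[\sqrt n\,T_n(x)-\phi_n(t)\big]^2\pi(t)\,dt\ \ge\ \frac{\big(c^\top\!\int\nabla\phi_n\,\pi\,dt\big)^2}{c^\top\big(\int\mathcal I_n\,\pi\,dt+\gamma I_m\big)c}.$$

The right side tends to $c^\top c/(1+\gamma)$. Integrate over $x$, apply Fatou's lemma, and bound the average over $t$ by the supremum. ∎

### Proof of Theorem 3

After a change of scale and location, $G$ is standard logistic. Then $w=g=G(1-G)$ and $\psi'=2g$. Integration by parts gives $\|f\|^2=\int(f'^2+2gf^2)\,g\,dt$.

Consider the function

$$f(t)=\begin{cases}b_0+(v-b_0)e^{t-s},&t\le s,\\ b_1+(v-b_1)e^{s-t},&t>s,\end{cases} \tag{12}$$

and let $q=G(s)$ and $\kappa=(v-b_0)(1-q)/q$. The substitution $r=G(t)$ turns the integral over $t\le s$ into

$$\int_0^q\Big\{2b_0^2\,r(1-r)+4b_0\kappa\,r^2+\kappa^2\frac{d}{dr}\frac{r^3(1+2r)}{3(1-r)}\Big\}dr .$$

This equals $\tfrac13\{q(1-q)(1+2q)v^2-2q(1-q)vb_0+qb_0^2\}$. The integral over $t>s$ is obtained by replacing $(q,b_0)$ with $(1-q,b_1)$. Adding the two,

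$$\|f\|^2=\tfrac13\big\{4q(1-q)v^2-2q(1-q)v(b_0+b_1)+qb_0^2+(1-q)b_1^2\big\}. \tag{13}$$

Fix $x$ and let $y=z+u$. Put $W=W(y)$, $A_0=\mathrm E\,G(y-Z)\boldsymbol X\boldsymbol X^\top$ and $A_1=P_X-A_0$. Let $h$ have the form (12), with $s=y$ and with the vectors $v=W^{-1}\boldsymbol x$, $b_0=A_0^{-1}\boldsymbol x$ and $b_1=A_1^{-1}\boldsymbol x$ as coefficients. Then $f_X$ has the form (12) with $s=y-Z$. Averaging (13) gives

$$I(h)=\tfrac43V_D(x)-\tfrac13\,\boldsymbol x^\top(A_0^{-1}+A_1^{-1})\boldsymbol x .$$

Since $\ell_x(h)=V_D(x)$, inequality (9) yields

$$V^*(x)\ \ge\ \tfrac23V_D(x)+\tfrac13\,\boldsymbol x^\top(A_0^{-1}+A_1^{-1})\boldsymbol x. \tag{14}$$

Concavity of $\log G$ gives $G(u+t)\le p\,e^{(1-p)t}$. Hence $A_0\le p\,e^{(1-p)z}N_{p-1}$ in the positive semidefinite order, and

$$\boldsymbol x^\top A_0^{-1}\boldsymbol x\ \ge\ p^{-1}e^{(p-1)z}\,\boldsymbol x^\top N_{p-1}^{-1}\boldsymbol x .$$

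The right side has average $d/p$. In the same way, $\boldsymbol x^\top A_1^{-1}\boldsymbol x$ has average at least $d/(1-p)$. Since $d/p+d/(1-p)=\bar V_Q$, averaging (14) proves the first claim.

For the second claim, $W\le P_X/4$, and convexity of the matrix inverse gives $A_0^{-1}+A_1^{-1}\ge4P_X^{-1}$. So (14) implies $V^*(x)\ge4\,\boldsymbol x^\top P_X^{-1}\boldsymbol x$, which is $V_Q(x)$ at $p=1/2$. ∎

### Proof of Theorem 4

Let the first component of $h$ be $\varphi(y)=\exp(-\sqrt J\,|y-z-u|)$, and let the others be zero. Then $\ell_x(h)=1$. Bounding the density of $Z$ by $M$ and using $\int\psi g=0$,

$$I(h)\le M\iint\big[\varphi'(y)-\psi(t)\varphi(y)\big]^2g(t)\,dt\,dy=M\int(\varphi'^2+J\varphi^2)\,dy=2M\sqrt J .$$

Now apply (9). ∎

### Proof of Theorem 5

By (7), $\mathrm E\,r(X)\ell_X(h)$ is the inner product of $r(X)\rho_a(U)$ with the score $Sf_X(U)$. So $V_r^*$ is the squared norm of the projection of $r(X)\rho_a(U)$ on the closed span of the scores. It is therefore at most $K[a]\,\mathrm E\,r(X)^2$.

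Suppose that equality holds under the stated conditions, with $a=\delta_u$. Then the scores of some $h_n\in\mathscr H$ converge in $L^2$ to $r(X)\rho_a(U)$. Along a subsequence, the convergence holds in $L^2(G)$ for almost every $x$. For these $x$, (7) gives

$$\boldsymbol x^\top h_n(y)\to r(x)\,K(y-z,u)\quad\text{for all }y.$$

Since $Z$ has no atoms, we can choose $d+1$ such points $x_i$ with $r(x_i)\neq0$ and with distinct indices $z_i$. The vectors $\boldsymbol x_i$ are linearly dependent, and hence so are the functions $K(\cdot-z_i,u)$. But $K(\cdot,u)$ is continuously differentiable except at $u$, where its derivative jumps by $-1/g(u)$. The functions have kinks at distinct points, so they are linearly independent, a contradiction.

Finally, with $(h_j)$ as in the proof of Theorem 2, Parseval's identity gives

$$\bar V^*=\sum_j\mathrm E\,\ell_X(h_j)^2=\sum_i\sum_j\big[\mathrm E\,r_i(X)\ell_X(h_j)\big]^2=\sum_iV^*_{r_i}. \qquad ∎$$

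### Proof of Theorem 6

Let $g(u)=\frac12\cos u$ on $[-1,1]$, and let $g(\pm(1+t))=g(1)\exp(-t\tan1-ct^2)$ for $t>0$. At $c=0$ each tail has mass $\cos^21/(2\sin1)$, which exceeds $(1-\sin1)/2$. So some $c>0$ makes $g$ a density. It is symmetric and log-concave, and it satisfies Assumption A(ii).

On $[-1,1]$ we have $G(u)=(1+\sin u)/2$ and $w=1$. For $|s|<1$, the right derivative of $t\mapsto K(s,s+t)$ at zero is $-1/\cos s$.

Let $X_1$ and $X_2$ be independent and uniform on $\{0,1\}$ and $\{-1,1\}$ respectively, and let $Z=X_1/2$. Take $a=\delta_0$. Then $W(0)=W(1/2)=P_X$, so $V_D(x)=V_Q(x)=\boldsymbol x^\top P_X^{-1}\boldsymbol x=3$ for all $x$.

Write $\boldsymbol x^\top h=(1-x_1)h_0+x_1h_1+x_2h_2$, and let $\|f\|_z=\|f(z+\cdot)\|$. Then

$$I(h)=\tfrac12\|h_0\|_0^2+\tfrac12\|h_1\|_{1/2}^2+\tfrac12\big(\|h_2\|_0^2+\|h_2\|_{1/2}^2\big).$$

By (8) and the Cauchy–Schwarz inequality, $V^*(x)\le2+\kappa(z)$, where

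$$\kappa(y)=\sup_f\frac{2f(y)^2}{\|f\|_0^2+\|f\|_{1/2}^2}.$$

Let $y\in\{0,1/2\}$. Split $\delta_y$ into the two weights $\frac12\delta_y\pm\epsilon\,\delta_{y+t}$. Apply (8) to the first with $\|\cdot\|_0$ and to the second with $\|\cdot\|_{1/2}$. The Cauchy–Schwarz inequality then gives

$$\kappa(y)\le1+2\epsilon\big[K(y,y+t)-K(y-\tfrac12,y-\tfrac12+t)\big]+O(\epsilon^2).$$

The bracket is nonzero for small $t>0$, because $\cos y\ne\cos(y-\frac12)$. A small $\epsilon$ of the opposite sign gives $\kappa(y)<1$. Hence $V^*(x)<3$ for all $x$. ∎
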